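# Minimax Classification under Kinematic Concept Drift with Sharp Mistake Bounds and Interacting Orders of Change

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical characteristics of a drifting distribution are often described by kinematic models, in which noise perturbs a mean vector and its first $k$ derivatives. Existing guarantees for minimax risk classifiers (MRCs) in such models scale with the error made in tracking the mean vector. This paper determines how many mistakes the model itself forces. For any bounded feature mapping on a finite domain, we bound the expected mistakes in excess of the optimal minimax risks by an explicit function of the conditional mean and variance of the noise at each order. The constant depends on $k$ and on the feature mapping. A four-dimensional feature mapping gives a matching lower bound for all noise levels that satisfy a range condition. For martingale noise in the $k$-th derivative at the largest such level, the worst-case excess over $T$ steps has order $T^{(k+2)/(2k+3)}$, while the worst-case accumulated tracking error has order at least $T^{(2k+3)/(4k+4)}$. In addition, different orders interact: two dependent characteristics that each force $T^{3/5}$ excess mistakes can jointly force $T^{28/45}$.

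## 1. Introduction

Different statistical characteristics of a data stream often drift in different ways. For instance, the direction of an electricity price may depend on the balance between a demand that moves erratically and a supply that adjusts smoothly. Álvarez et al. (2022) address such drift with adaptive minimax risk classifiers (AMRCs). They describe the expectation of each feature by a kinematic model of order $k$, track it with a Kalman filter, and compute an MRC from the estimate. Their mistake bound is the sum of the optimal minimax risks plus a term that scales with the tracking error. Later work extends this approach to sequences of tasks whose distributions form a random walk (Álvarez et al., 2025).

Conventional analyses measure drift by the regularity of its trajectory. They use distances between consecutive distributions (Barve & Long, 1997; Long, 1999), total variation (Besbes et al., 2015), higher-order variation (Baby & Wang, 2020; Wang et al., 2026), or Hölder smoothness (Jia et al., 2023; Suk, 2024). In particular, Suk (2024) obtains the optimal bandit regret $T^{(s+1)/(2s+1)}$, up to logarithms, for every smoothness $s$. A random walk integrated $k$ times has smoothness about $k+1/2$, which again gives the exponent of the tracking error.

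However, a tracking error is harmless unless it changes which rule is best. Margin conditions exploit this fact (Audibert & Tsybakov, 2007), and so do results for specific stochastic drifts such as Brownian motion (Slivkins & Upfal, 2008). Other bounds are stated in terms of the number of significant changes of the best action (Suk & Kpotufe, 2022) or its entropy rate (Min & Russo, 2023). These results do not say how often a kinematic model with given noise levels can change the best rule.

This paper asks how many excess mistakes are unavoidable as a function of the noise levels of a kinematic model. The main contributions are as follows.

- We bound the excess mistakes for any bounded feature mapping on a finite domain by an explicit rate. The learner knows neither the order nor the noise levels, and no margin condition is needed.
- We show that the rate is optimal up to constants for a four-dimensional feature mapping, under a range condition on the noise levels. Noises of different orders can together be polynomially harder than each one alone.
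- We extend Doob's upcrossing inequality from martingales to kinematic processes of any order.
- We show that the slower rate of tracking becomes unavoidable if the noise is only uncorrelated or, from order two onward, if the feature mapping may grow with the horizon.

Section 2 describes the setting, and Section 3 presents the learner and its guarantees. Section 4 proves the upcrossing inequality. Section 5 compares classification with tracking, and Section 6 gives explicit rates.

**Notations:** $(\cdot)_+$ is the positive part and $\mathbf e_i$ is the $i$-th standard basis vector. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $k$.

## 2. Preliminaries

### 2.1. Problem formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets of instances and labels, and let $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$ be a feature mapping. A rule $\mathrm h$ assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$. Its error probability under a distribution $\mathrm p$ is $\ell(\mathrm h,\mathrm p)$.

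Let $(\mathcal F_t)$ be a filtration. For $t=1,\dots,T$, the distribution $\mathrm p_t$ is $\mathcal F_t$-measurable. The pair $(x_t,y_t)$ has law $\mathrm p_t$ given $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable. A learner computes $\mathrm h_t$ from the pairs observed before time $t$.

Only the mean vector $\boldsymbol\tau_t=\mathbb E_{\mathrm p_t}\{\Phi\}$ is constrained. Each component $\tau_{t,i}$ is entry $0$ of an adapted state vector $\boldsymbol\eta_{t,i}$, with entries indexed by $0,\dots,k$, such that

$$
\boldsymbol\eta_{t,i}=\mathbf H\boldsymbol\eta_{t-1,i}+\mathbf w_{t,i}. \tag{1}
$$

Here $H_{jl}=1/(l-j)!$ for $l\ge j$, the other entries of $\mathbf H$ are zero, and the initial state is arbitrary. Split the noise into its predictable part $\mathbf d_{t,i}=\mathbb E[\mathbf w_{t,i}\mid\mathcal F_{t-1}]$ and its martingale part $\boldsymbol\xi_{t,i}=\mathbf w_{t,i}-\mathbf d_{t,i}$. The class $\mathcal K(\mathbf b,\boldsymbol\sigma)$ consists of the processes such that, for every component $i$ and order $j=0,\dots,k$,

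$$
\frac1T\sum_{t=1}^T\mathbb E\big|d^{(j)}_{t,i}\big|\le b_j,
\qquad
\frac1T\sum_{t=1}^T\mathbb E\big(\xi^{(j)}_{t,i}\big)^2\le\sigma_j^2 . \tag{2}
$$

The noise may depend on the past, and different components may be dependent.

Equation (1) is the model of Álvarez et al. (2022) with unit time increments. They apply it to class-conditional expectations, which are proportional to $\tau_{t,i}$ when label probabilities are constant, as in all our lower bounds. The case $\mathbf b=\mathbf 0$ covers independent zero-mean noise. It is more restrictive than their assumption of uncorrelated noise, and Section 5 shows that this difference matters.

### 2.2. Minimax risk classifiers

For $\boldsymbol\mu\in\mathbb R^m$, define

$$
\varphi(\boldsymbol\mu)=\max_{x\in\mathcal X,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\boldsymbol\mu-1}{|\mathcal C|},
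\qquad
F(\boldsymbol\mu,\boldsymbol\tau)=1-\boldsymbol\tau^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu).
$$

The rule $\mathrm h_{\boldsymbol\mu}(\cdot|x)$ is proportional to the weights $(\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi(\boldsymbol\mu))_+$, and is uniform if they all vanish. These weights sum to at most one by the definition of $\varphi$. Hence

$$
1-\mathrm h_{\boldsymbol\mu}(y|x)\le F(\boldsymbol\mu,\Phi(x,y)). \tag{3}
$$

The smallest worst-case error probability over distributions with mean vector $\boldsymbol\tau_t$ is $R_t^\infty=\min_{\boldsymbol\mu}F(\boldsymbol\mu,\boldsymbol\tau_t)$ (Mazuelas et al., 2020). We study the expected excess mistakes

$$
\mathcal E_T=\mathbb E\sum_{t=1}^T\big(\ell(\mathrm h_t,\mathrm p_t)-R_t^\infty\big).
$$

Minimizing $F(\cdot,\boldsymbol\tau)$ is a linear program over the epigraph of $\varphi$. It is bounded for every mean vector by (3). Taking one point from each face gives a finite set $\mathcal M$ that contains a minimizer for every mean vector. Fix any set with this property, let $n=|\mathcal M|$, and let $B\ge1$ bound the 1-norms of its elements. These quantities depend only on the feature mapping.

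## 3. Learning methodology and performance guarantees

The learner runs online gradient descent (Zinkevich, 2003) on the MRC objective with several step sizes. It combines them with exponential weights, following Zhang et al. (2018). The scheme is standard, and the contribution lies in its analysis under (1).

> **Algorithm 1.** Inputs: $T$ and $B$.
>
> For $r=0,\dots,\lceil\log_2T\rceil$, set $W_r=2^{-r}T$, $\boldsymbol\mu^r=\mathbf 0$, and $q_r=2^{-r}$. At each time $t$:
>
> 1. Predict with $\mathrm h_t=\sum_rq_r\mathrm h_{\boldsymbol\mu^r}/\sum_rq_r$ and observe $(x_t,y_t)$.
> 2. Multiply each $q_r$ by $\exp\{-(1-\mathrm h_{\boldsymbol\mu^r}(y_t|x_t))/\sqrt T\}$.
> 3. For each $r$, take a subgradient $\mathbf f$ of $\varphi$ at $\boldsymbol\mu^r$. Replace $\boldsymbol\mu^r$ by the Euclidean projection of $\boldsymbol\mu^r+B(\Phi(x_t,y_t)-\mathbf f)/\sqrt{mW_r}$ onto $\{\|\boldsymbol\mu\|_1\le B\}$.

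### 3.1. Effective drift

Define the *effective drifts* for $j=k,k-1,\dots,0$ by

$$
v_j=\max\left\{b_j,\ \ \frac{\sigma_j}{\sqrt T},\ \ \max_{j<l\le k}\Big(\sigma_j^{2(l-j)}\,v_l\Big)^{\frac1{2(l-j)+1}}\right\}, \tag{4}
$$

where the last term is absent for $j=k$. Let

$$
\varepsilon=\max\Big\{T^{-1/2},\ \max_{0\le j\le k}v_j^{1/(2j+3)}\Big\}. \tag{5}
$$

The terms in (4) have the following informal meaning. Martingale noise of level $\sigma_j$ can imitate a predictable drift of size $v$ for about $L=\sigma_j^2/v^2$ steps. After that, a compensating jump of size $vL$ carries the process away from the decision boundary. The second term corresponds to postponing this jump until the horizon. The third corresponds to undoing it with drift of a higher order $l$, which is possible within $L$ steps if $v_lL^{l-j}\ge v$.

### 3.2. Performance guarantees

**Theorem 1.** For every feature mapping as in Section 2 and every process in $\mathcal K(\mathbf b,\boldsymbol\sigma)$, Algorithm 1 satisfies

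$$
\mathcal E_T\lesssim nB\sqrt m\;T\varepsilon .
$$

*Proof.* See Appendix A. ∎

The lower bound uses the *two-feature problem*, given by $\mathcal X=\{-1,1\}^2$, $\mathcal Y=\{-1,1\}$, and the one-hot feature mapping

$$
\Phi(x,y)=\big[\mathbb 1\{y=1\}x^{\mathrm T},\ \mathbb 1\{y=-1\}x^{\mathrm T}\big]^{\mathrm T}. \tag{6}
$$

**Theorem 2.** Suppose that

$$
\sigma_j^{2j+2}\le v_j^{2j+1}\le1\qquad\text{for } j=0,\dots,k. \tag{7}
$$

In the two-feature problem, there is a process in $\mathcal K(\mathbf b,\boldsymbol\sigma)$ on which every learner has $\mathcal E_T\gtrsim T\varepsilon$.

*Proof.* See Appendix B. ∎

The two theorems give the worst-case excess in this problem without logarithmic factors. In the process of Theorem 2, the drift does not react to the samples or predictions, and $R_t^\infty$ equals the Bayes risk.

The range condition (7) keeps the constructed mean vector within the range of the features. It holds whenever, for all $j$,

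$$
b_j\le1\quad\text{and}\quad\sigma_j\le\max\big\{T^{-j-1/2},\ b_j^{(2j+1)/(2j+2)}\big\}.
$$

**Remark.** If $\mathbf b=\mathbf 0$, $T\ge k$, and the model with martingale noise continues until time $2T$, then (2) automatically holds with $\sigma_j\lesssim T^{-j-1/2}$. Indeed, for each integer $s\in[T,2T]$, the martingale $\mathbb E[\tau_{s,i}\mid\mathcal F_t]$ is bounded by one. Its increments are $\sum_jw^{(j)}_{t,i}(s-t)^j/j!$, and their second moments sum to at most one. Interpolation at $k+1$ values of $s$ with spacing of order $T$ gives the claim.

## 4. Upcrossings of kinematic processes

This section bounds how often a kinematic process can change sign significantly. Consider one state vector that satisfies (1) and (2). Extend its entries $X_0,\dots,X_k$ to $s\in[0,T]$ by Taylor extrapolation from the last integer time. With $X_{k+1}=0$, the paths are right-continuous, piecewise polynomial, and satisfy

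$$
X_j(s)=X_j(0)+\int_0^sX_{j+1}(u)\,du+\sum_{1\le t\le s}\big(d^{(j)}_t+\xi^{(j)}_t\big). \tag{8}
$$

The paths on $[0,t)$ are $\mathcal F_{t-1}$-measurable. For $\alpha>0$, let $U_j(\alpha)$ be the number of upcrossings of $[0,\alpha]$ by $X_j$, that is, of successive passages from $X_j\le0$ to $X_j\ge\alpha$.

**Theorem 3.** For every $\alpha>0$,

$$
\mathbb E\,U_0(\alpha)\lesssim1+T\max_{0\le j\le k}(v_j/\alpha)^{1/(j+1)} .
$$

For $k=0$ this is a form of Doob's inequality (Doob, 1953). The proof for higher orders uses Doob's trading argument, with the direction of each trade chosen according to the next derivative.

**Lemma 1.** Let $\alpha,\gamma>0$ and $N=2\,\mathbb E\,U_{j+1}(\gamma)+3$. Then

$$
\mathbb E\,U_j(\alpha)\le2N+\frac{T\gamma+Tb_j+\sigma_j\sqrt{TN}}{\alpha}.
$$

*Proof.* Cut $[0,T]$ at the first time that $X_{j+1}\ge\gamma$, then at the next time that $X_{j+1}\le0$, and so on alternately. This produces $K\le2U_{j+1}(\gamma)+3$ stretches. Except at their right endpoints, $X_{j+1}<\gamma$ on odd stretches and $X_{j+1}>0$ on even stretches.

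On an odd stretch, repeatedly open a position of sign $+1$ when $X_j\le0$ and close it when $X_j\ge\alpha$. On an even stretch, repeatedly open a position of sign $-1$ when $X_j\ge\alpha$ and close it when $X_j\le0$. Call these positions complete. A position still open at the end of its stretch is closed there and called incomplete. There are at most $K$ incomplete positions.

Let $Z$ be the number of complete positions. Each stretch contains at most one more upcrossing than complete positions, and at most $K-1$ upcrossings straddle a cut. Thus $U_j(\alpha)\le Z+2K$.

Let the $p$-th position occupy $(s_p,s_p']$. Let $\pi_{p,t}$ be its sign if $s_p<t\le s'_p$, and zero otherwise. This variable is determined by the paths on $[0,t)$, so it is $\mathcal F_{t-1}$-measurable. Moreover, $\sum_p|\pi_{p,t}|\le1$. The gains $G_p=\sum_t\pi_{p,t}\xi_t^{(j)}$ therefore satisfy

$$
\mathbb E\sum_pG_p=0,\qquad \mathbb E\sum_pG_p^2\le T\sigma_j^2 .
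$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_{p\text{ complete}}G_p=-\,\mathbb E\sum_{p\text{ incomplete}}G_p\le\sqrt{\mathbb EK}\,\sqrt{T\sigma_j^2}.
$$

The sign of a position times $X_{j+1}$ is at most $\gamma$ on $(s_p,s'_p)$. Hence (8) gives, for each complete position,

$$
\alpha\le\gamma(s'_p-s_p)+\sum_{s_p<t\le s_p'}\big|d_t^{(j)}\big|+G_p .
$$

Summing over complete positions and taking expectations gives $\alpha\,\mathbb EZ\le T\gamma+Tb_j+\sigma_j\sqrt{TN}$. ∎

*Proof of Theorem 3.* Put $a_j(L)=\max_{j\le l\le k}v_lL^{l-j+1}$ and $a_{k+1}=0$. We show by downward induction on $j$ that, for $\alpha>0$ and $0<L\le T$,

$$
\alpha\ge a_j(L)\quad\Longrightarrow\quad\mathbb E\,U_j(\alpha)\lesssim T/L. \tag{9}
$$

The case $j=k+1$ is trivial. For $j\le k$, set $\gamma=\alpha/L$ and $L'=\max\{L,\sigma_j^2/v_j^2\}$, with $0/0=0$. Definition (4) gives

$$
L'\le T,\qquad b_j\le v_j,\qquad\sigma_j/\sqrt{L'}\le v_j,\qquad a_{j+1}(\sigma_j^2/v_j^2)\le v_j .
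$$

Since $\gamma\ge\max\{v_j,a_{j+1}(L)\}\ge a_{j+1}(L')$, the induction hypothesis gives $N\lesssim T/L'$ in Lemma 1. Therefore

$$
\mathbb E\,U_j(\alpha)\lesssim\frac T{L'}+\frac{T\gamma+Tv_j}\alpha\lesssim\frac TL ,
$$

which proves (9). The theorem follows by taking $j=0$ and $L=\min\{T,\min_l(\alpha/v_l)^{1/(l+1)}\}$, where terms with $v_l=0$ are omitted. ∎

## 5. Classification and tracking

The next result bounds the error of any tracker from below. It also gives two situations in which classification is subject to the same bound.

**Theorem 4.** Let $j\le k$, $0<\sigma_j\le T^{-j-1/2}$, and $\bar\varepsilon=\sigma_j^{1/(2j+2)}$. Each of the following statements holds with a process whose noise has order $j$ only.

(a) In the two-feature problem, there is a process in $\mathcal K(\mathbf 0,\boldsymbol\sigma)$ on which every estimator based on past samples has $\sum_t\mathbb E\|\widehat{\boldsymbol\tau}_t-\boldsymbol\tau_t\|_\infty\gtrsim T\bar\varepsilon$.

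(b) In the two-feature problem, there is a process (1) whose noise has mean zero, is uncorrelated over time, and has time-averaged variance at most $\sigma_j^2$, on which every learner has $\mathcal E_T\gtrsim T\bar\varepsilon$.

(c) If $j\ge2$, there are a finite instance set, a feature mapping with $m\le4+T\bar\varepsilon^2$, and a process in $\mathcal K(\mathbf 0,\boldsymbol\sigma)$ on which every learner has $\mathcal E_T\gtrsim T\bar\varepsilon$. Each $R_t^\infty$ is attained by a parameter of 1-norm at most 5.

*Proof.* See Appendix C. ∎

For confidence vectors $\boldsymbol\lambda_t$ that dominate the tracking error, Álvarez et al. (2022) bound the instantaneous excess by $2\|\boldsymbol\lambda_t\|_\infty\|\boldsymbol\mu_t^\infty\|_1$, where $\boldsymbol\mu_t^\infty$ attains $R_t^\infty$. Part (a) limits every guarantee proportional to the tracking error. It does not assert that AMRCs make that many mistakes. Part (b) shows that no learner can improve on $T\bar\varepsilon$ under second-order assumptions alone. Part (c) shows that, for $k\ge2$, the constant in Theorem 1 cannot depend only on the norms of the optimal parameters along the trajectory.

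## 6. Explicit rates

This section evaluates (5) for $\mathbf b=\mathbf 0$ in the two-feature problem. The worst-case excess is the infimum over learners of the supremum of $\mathcal E_T$ over the processes considered.

**Corollary 1.** If $\sigma_k=T^{-k-1/2}$ and all other noise levels vanish, the worst-case excess has order $T^{(k+2)/(2k+3)}$. The worst-case accumulated tracking error has order at least $T^{(2k+3)/(4k+4)}$.

*Proof.* Here $v_k=T^{-k-1}$ and the other effective drifts vanish. Apply Theorems 1, 2, and 4(a). ∎

Thus a $k$ times integrated martingale costs as much as a trajectory of smoothness $k+1$, although its paths may have smoothness only about $k+1/2$.

**Corollary 2.** Let $k=1$. Suppose that the expectations of the first instance feature receive only noise of order zero, at level $T^{-7/10}$. Suppose that those of the second receive only noise of order one, at level $T^{-3/2}$. If the two noises may be dependent, the worst-case excess has order $T^{28/45}$. If either noise is removed, it has order $T^{3/5}$.

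*Proof.* With both noises, $v_1=T^{-2}$ and $v_0=(T^{-7/5}T^{-2})^{1/3}=T^{-17/15}$, so $\varepsilon=T^{-17/45}$. With one noise, the only nonzero effective drift is $v_0=T^{-6/5}$ or $v_1=T^{-2}$, so $\varepsilon=T^{-2/5}$. Apply Theorems 1 and 2. The end of Appendix B places the two orders in separate features. ∎

| Nonzero noise levels | Excess mistakes (sharp) | Tracking error (lower bound) |
|---|---|---|
| $\sigma_0=T^{-1/2}$ | $T^{2/3}$ | $T^{3/4}$ |
| $\sigma_1=T^{-3/2}$ | $T^{3/5}$ | $T^{5/8}$ |
| $\sigma_2=T^{-5/2}$ | $T^{4/7}$ | $T^{7/12}$ |
| $\sigma_0=T^{-7/10}$ | $T^{3/5}$ | $T^{13/20}$ |
| $\sigma_0=T^{-7/10}$, $\sigma_1=T^{-3/2}$ | $T^{28/45}$ | $T^{13/20}$ |

The interaction in the last row requires martingale noise. If $\boldsymbol\sigma=\mathbf 0$, then $v_j=b_j$ and the rate is that of the hardest single order.

## 7. Conclusion

The paper characterizes the excess mistakes of minimax classification under kinematic drift through the recursion (4). For a fixed feature mapping and martingale noise, classification can be polynomially easier than tracking, and changes of different orders can reinforce each other. The bounds hold in expectation, and their constant contains $n$, which may be exponential in $m$. The optimal dependence on the feature mapping remains open.

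## Appendix A. Proof of Theorem 1

Assume $n\varepsilon<1$, since otherwise the bound is trivial. As in Suk (2024), we count only significant changes of the best rule.

Let $\boldsymbol\nu_1\in\mathcal M$ minimize $F(\cdot,\boldsymbol\tau_1)$. Keep $\boldsymbol\nu_t=\boldsymbol\nu_{t-1}$ unless $F(\boldsymbol\nu_{t-1},\boldsymbol\tau_t)>R_t^\infty+2B\varepsilon$. In that case, let $\boldsymbol\nu_t\in\mathcal M$ be a minimizer at time $t$. Ties are broken in a fixed order, so $\boldsymbol\nu_t$ is $\mathcal F_t$-measurable. Let $S$ be the number of changes.

Fix $\boldsymbol\nu,\boldsymbol\nu'\in\mathcal M$ and consider

$$
X_0(t)=\frac{F(\boldsymbol\nu,\boldsymbol\tau_t)-F(\boldsymbol\nu',\boldsymbol\tau_t)}{2B}.
$$

This is a constant plus a combination of the $\tau_{t,i}$ whose coefficients have 1-norm at most one. By linearity and convexity, it is entry $0$ of a state vector that satisfies (1) and (2).

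If the comparator changes from $\boldsymbol\nu$ to $\boldsymbol\nu'$, then $X_0\le0$ when $\boldsymbol\nu$ was last adopted and $X_0>\varepsilon$ at the change. Different such changes give disjoint upcrossings. Since $v_j\le\varepsilon^{2j+3}$ and $T\varepsilon^2\ge1$, summing Theorem 3 over pairs gives

$$
\mathbb E(S+1)\lesssim n^2T\varepsilon^2 .
$$

Choose $r$ such that $W=W_r$ lies in $[(n\varepsilon)^{-2}/2,(n\varepsilon)^{-2}]$. Write $\Phi_t=\Phi(x_t,y_t)$, and let $\boldsymbol\mu_t$ be the value of $\boldsymbol\mu^r$ used at time $t$. The subgradients of $F(\cdot,\Phi_t)$ have Euclidean norm at most $2\sqrt m$. With $a=B/\sqrt{mW}$, convexity and the projection step give, for $\|\boldsymbol\nu\|_1\le B$,

$$
F(\boldsymbol\mu_t,\Phi_t)-F(\boldsymbol\nu,\Phi_t)\le\frac{\|\boldsymbol\mu_t-\boldsymbol\nu\|_2^2-\|\boldsymbol\mu_{t+1}-\boldsymbol\nu\|_2^2}{2a}+2am .
$$

Telescoping on the $S+1$ intervals where $\boldsymbol\nu_t$ is constant yields

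$$
\sum_t\big(F(\boldsymbol\mu_t,\Phi_t)-F(\boldsymbol\nu_t,\Phi_t)\big)\le2B\sqrt m\Big((S+1)\sqrt W+\frac T{\sqrt W}\Big).
$$

For losses in $[0,1]$, exponential weights with rate $T^{-1/2}$ has regret at most $\sqrt T(\log(1/q)+1/8)$ against an expert of prior probability $q$ (Cesa-Bianchi & Lugosi, 2006, Chapter 2). Here $q\ge2^{-r-1}$, so this regret is at most $(r+1)\sqrt T\le2T/\sqrt W$.

Finally, $\mathbb E[F(\boldsymbol\nu_t,\Phi_t)\mid\mathcal F_t]=F(\boldsymbol\nu_t,\boldsymbol\tau_t)\le R_t^\infty+2B\varepsilon$. Combining these bounds with (3) gives

$$
\mathcal E_T\le2BT\varepsilon+2B\sqrt{mW}\,\mathbb E(S+1)+\frac{(2B\sqrt m+2)T}{\sqrt W}\lesssim nB\sqrt m\,T\varepsilon . \qquad∎
$$

## Appendix B. Proof of Theorem 2

**Tests.** For $\mathbf c\in\mathbb R^2$ with $\|\mathbf c\|_1\le1/2$, let $\mathrm p_{\mathbf c}(x,y)=(1+y\,\mathbf c^{\mathrm T}x)/8$. Its mean vector is $(\mathbf c,-\mathbf c)/2$, and its Bayes risk is $(1-\|\mathbf c\|_\infty)/2$.

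The parameters $\pm(\mathbf e_i,-\mathbf e_i)/2$ have $\varphi=-1/2$ and $F=(1\mp c_i)/2$. Together with (3), this shows that $R^\infty$ equals the Bayes risk. The excess is therefore nonnegative at every step. With $\theta=c_1+c_2$, the instance $(1,1)$ alone gives

$$
\ell(\mathrm h,\mathrm p_{\mathbf c})-R^\infty\ge\tfrac14|\theta|\;\mathrm h\big(-\operatorname{sign}\theta\,\big|\,(1,1)\big). \tag{10}
$$

**Lemma 2.** Suppose that, given the earlier samples and trajectory, $\mathbf c_t=\bar{\mathbf c}_t+\zeta g_t\mathbf e_1$ on a time interval $I$. Here $I$, $\bar{\mathbf c}_t$, and $g_t$ are fixed, $\zeta$ is a fair sign, and $\sum_Ig_t^2\le1/16$. Then the expected tracking error accumulated on $I$ is at least $\sum_I|g_t|/8$. If the entries of each $\bar{\mathbf c}_t$ sum to zero, the expected excess on $I$ is at least $\sum_I|g_t|/16$.

*Proof.* This is the usual two-point argument. The Kullback–Leibler divergence between the two laws of sample $t$ is at most their $\chi^2$-divergence, which is at most $8g_t^2$. By Pinsker's inequality, the two laws of all samples in $I$ are within total variation distance $1/2$. Every guess of $\zeta$ is thus wrong with probability at least $1/4$. The first claim follows because the two mean vectors are at distance $|g_t|$. The second follows from (10). ∎

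Taking $\mathbf c_t=\zeta\mathbf e_1/(4\sqrt T)$ for all $t$ gives lower bounds of order $\sqrt T$ without any noise. We may therefore assume $T\varepsilon^2\ge4D$, where $D=3+2(k+1)^2$.

**A chain of time scales.** Choose $k_1$ with $v_{k_1}=\varepsilon^{2k_1+3}$. Given $k_i$, stop and set $r=i$ if one of the first two terms of (4) attains $v_{k_i}$. Otherwise, let $k_{i+1}>k_i$ attain the third term.

Write $\bar v_i=v_{k_i}$ and $\bar\sigma_i=\sigma_{k_i}$. Call level $r$ *predictable* if $\bar v_r=b_{k_r}$, and call every other level *randomized*. Set $L_0=\varepsilon^{-2}$ and $A_0=\varepsilon\le1$. For randomized levels, set

$$
L_i=\bar\sigma_i^2/\bar v_i^2\le T,\qquad A_i=\bar v_iL_i^{k_i+1}=\bar\sigma_i^{2k_i+2}/\bar v_i^{2k_i+1}\le1,
$$

where the last inequality is (7). If level $r$ is randomized, then $L_r=T$.

By (5) for $i=1$ and by (4) for $i>1$,

$$
v_lL_{i-1}^{l+1}\le A_{i-1}\ \text{ for } l\ge k_i,\qquad\text{and}\qquad\bar v_iL_{i-1}^{k_i+1}=A_{i-1}. \tag{11}
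$$

For $i<r$, this implies $\bar v_{i+1}L_{i-1}^{k_{i+1}-k_i}\le\bar v_i=\bar v_{i+1}L_i^{k_{i+1}-k_i}$. Hence $1\le L_0\le L_1\le\cdots$. Put $N_i=\lceil L_i\rceil\le2L_i$.

**The process.** An *impulse* of order $j$ and value $z$ at time $u$ is a noise term that adds $z(s-u)^j/j!$ to the trajectory for $s\ge u$. We start from the zero state, keep $c_2=0$, and apply all impulses to $c_1$.

Let $P$ be the polynomial that $\theta$ would follow without further impulses. Its *size at scale $L$*, at the current time $u$, is $\max_l|P^{(l)}(u)|L^l$. Waiting for a time $\lesssim L$ increases this size by at most a constant factor. Let $\kappa>0$ be a small constant depending only on $k$. Until it is fixed below, hidden constants do not depend on it.

The process consists of cycles. A cycle starts with $P=0$, applies an impulse of order $k_1$ and value $\zeta\kappa\varepsilon N_0^{-k_1}$ with a fresh fair sign $\zeta$, and waits $N_0$ steps. We call this the *test* of the cycle. It satisfies the conditions of Lemma 2, with

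$$
\sum g_t^2\le3\kappa^2,\qquad\sum|g_t|\gtrsim\kappa\varepsilon L_0 .
$$

The cycle then tries to return to $P=0$ in stages, starting with stage 1. Stage $i$ starts at a time $u$ at which $P$ has degree at most $k_i$ and size $\lesssim\kappa A_{i-1}$ at scale $L_{i-1}$. The polynomials $(s-a)^{k_i}$, $a=1,\dots,k_i+1$, form a basis for those of degree at most $k_i$. Rescaling time and using (11), we obtain values $z_a$ such that

$$
P(s)+\sum_{a=1}^{k_i+1}z_a\frac{(s-u-aN_{i-1})^{k_i}}{k_i!}\equiv0,
\qquad
|z_a|\lesssim\kappa A_{i-1}L_{i-1}^{-k_i}=\kappa\bar v_iL_{i-1}.
$$

The stage applies impulses of order $k_i$ at the times $u+aN_{i-1}$. At a predictable level, their values are $z_a$.

At a randomized level, we use rare compensating jumps, a familiar way to make martingales oscillate (see, e.g., Leike & Hutter, 2014). Let $\pi_i=L_{i-1}/(2(k+1)L_i)$. The impulse has value $z_a$ with probability $1-\pi_i$. With probability $\pi_i$ it *fails* and has value $-z_a(1-\pi_i)/\pi_i$. Its conditional mean is zero, and its conditional variance is at most $z_a^2/\pi_i$.

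If no impulse of the stage fails, then $P=0$ and the next cycle begins one step later. A failure ends the stage at once. At that time, $P$ has degree at most $k_i$, and its size at scale $L_i$ is

$$
\lesssim\kappa A_{i-1}(L_i/L_{i-1})^{k_i}/\pi_i\lesssim\kappa A_i .
$$

If $i<r$, stage $i+1$ can therefore start. If $i=r$, the failure is *final* and no further impulses are applied. We run at most $J=\lfloor T/(4DL_0)\rfloor\ge1$ cycles and truncate the process at time $T$.

**Admissibility.** The size bounds and $A_i\le1$ give $|\theta_t|\lesssim\kappa$ throughout. This includes the time after a final failure, because then $L_r=T$.

A randomized stage $i$ fails with probability at most $L_{i-1}/L_i$. A cycle therefore reaches stage $i$ with probability at most $L_0/L_{i-1}$. For a randomized level, the expected sum of squared impulses of order $k_i$ in one cycle is

$$
\lesssim\frac{L_0}{L_{i-1}}\cdot\frac{(\kappa\bar v_iL_{i-1})^2}{\pi_i}\lesssim\kappa^2L_0\bar v_i^2L_i=\kappa^2L_0\bar\sigma_i^2 .
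$$

For a predictable level, the expected sum of absolute impulses is $\lesssim\kappa L_0\bar v_r=\kappa L_0b_{k_r}$.

The test impulse has absolute value at most $\kappa\bar v_1L_0$. If level 1 is randomized, its variance is at most $\kappa^2L_0\bar\sigma_1^2$, since $L_0\le L_1$. If level 1 is predictable, we include $\zeta$ in the filtration one step before the test. The impulse is then predictable and costs at most $\kappa L_0b_{k_1}$, while the learner's information is unchanged.

Since $JL_0\le T$, we can fix $\kappa$ so that (2) holds, $\|\mathbf c_t\|_1\le1/2$, and $3\kappa^2\le1/16$.

**The excess.** The expected duration of a cycle is at most

$$
N_0+1+\sum_{i=1}^r(k+1)N_{i-1}\frac{L_0}{L_{i-1}}\le DL_0 .
$$

By Markov's inequality, the total duration exceeds $T$ with probability at most $1/4$. A final failure occurs with probability at most $JL_0/T\le1/4$. Thus at least $J/2$ tests end by time $T$ in expectation.

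Whether a test starts early enough to end by time $T$ does not depend on its sign. Applying Lemma 2 to each such test gives $\mathcal E_T\gtrsim J\varepsilon L_0\gtrsim T\varepsilon$. ∎

**Separate features in Corollary 2.** Here $k_1=0$ and $k_2=1$. Apply the impulses of order zero to $c_1$ and those of order one to $c_2$, which leaves $\theta$ unchanged. Start no new cycle if $|c_1|>1/8$.

The process $c_1$ is a martingale with total variance $\lesssim\kappa^2T\sigma_0^2\le\kappa^2$. By Doob's maximal inequality, this extra stop has probability at most $1/4$ for small $\kappa$. Within a cycle, $c_1$ changes by $\lesssim\kappa$. Hence $\|\mathbf c\|_1\le2|c_1|+|\theta|\le1/2$ for small $\kappa$.

At least $J/4$ tests now end by time $T$ in expectation. The entries of $\bar{\mathbf c}_t$ sum to zero in each of them, so the same lower bound follows. If only the second feature is noisy, use the original construction with the two features exchanged.

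## Appendix C. Proof of Theorem 4

For a small constant $\kappa$, let

$$
W=\lceil\bar\varepsilon^{-2}\rceil,\qquad J=\Big\lfloor\frac T{(j+2)W}\Big\rfloor,\qquad\rho=\kappa W^{-j-1/2}.
$$

If $J=0$, then $T\bar\varepsilon\lesssim\sqrt T$, and the noiseless process of Appendix B proves all three parts. Otherwise, $J\sqrt W\asymp T\bar\varepsilon$ and

$$
J\rho^2\le\kappa^2T\sigma_j^2,\qquad\rho\sqrt J\,T^j\le\kappa. \tag{12}
$$

Take $J$ blocks of length $(j+2)W$, starting at $s_i=1+(i-1)(j+2)W$, and independent fair signs $\zeta_1,\dots,\zeta_J$. All impulses have order $j$.

In parts (a) and (b), the impulses act on $c_1$, starting from the zero state. They stop after the first block $i$ with $|\zeta_1+\dots+\zeta_i|\ge2\sqrt J$. By Kolmogorov's inequality, all blocks are used with probability at least $3/4$.

**Part (a).** Apply the impulse $\zeta_i\rho$ at time $s_i$. The $j$-th derivative of $c_1$ is the running sum of the impulses, so its absolute value is $\lesssim\rho\sqrt J$. By (12), $|c_1|\lesssim\kappa$ and (2) holds. Each block that is used satisfies Lemma 2 with $\sum g_t^2\lesssim\kappa^2$ and $\sum|g_t|\gtrsim\kappa\sqrt W$. Summing over blocks proves the claim.

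**Part (b).** Draw further independent fair signs $\chi_0,\dots,\chi_{j+1}$, shared by all blocks. In block $i$, apply the impulses

$$
\zeta_i\,\chi_l\,(-1)^l\binom{j+1}{l}\rho\quad\text{at times } s_i+lW,\qquad l=0,\dots,j+1.
$$

They have mean zero. Impulses in one block are uncorrelated because of the signs $\chi_l$. Impulses in different blocks are uncorrelated because the later sign $\zeta_i$ is independent of all other factors, including whether its block is used. The variance and range bounds follow from (12) as in part (a).

With probability $2^{-j-2}$, all $\chi_l$ equal one. On this event, the contribution of a block vanishes after its last impulse, because it is a $(j+1)$-th difference of a polynomial of degree $j$. Conditionally on this event, each block that is used satisfies Lemma 2 with $\bar{\mathbf c}_t=\mathbf 0$, $\sum g_t^2\lesssim\kappa^2$, and $\sum|g_t|\gtrsim\kappa\sqrt W$. The excess is nonnegative on the complement, which proves the claim.

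**Part (c).** Take $\kappa\le1/32$, and write $u=t/T$ and $u_i=s_i/T$. Define $\mathbf c_t\in\mathbb R^{J+2}$ by

$$
c_{t,1}=\frac1{16},\qquad c_{t,2}=\frac u{16},\qquad c_{t,i+2}=\zeta_i\,\rho\,\frac{(t-s_i)_+^j}{j!}.
$$

This process satisfies (1) and (2) with $\mathbf b=\mathbf 0$. Since $j\ge2$, (12) gives $|c_{t,i+2}|\le\kappa(u-u_i)_+^2$. Define the norm

$$
\|\mathbf c\|_*=\max\Big\{\|\mathbf c\|_\infty,\ \max_{i\le J}\big(|(2-u_i^2)c_1+2u_ic_2|+|c_{i+2}|\big)\Big\}.
$$

At $\mathbf c_t$, the $i$-th term equals $(2+u^2-(u-u_i)^2)/16+|c_{t,i+2}|$. It is at least $\|\mathbf c_t\|_\infty=1/16$, and $\|\mathbf c_t\|_*\le1/4$.

For $s_i\le t\le s_i+W$, write $\mathbf c_t=\bar{\mathbf c}_t+\zeta_ig_t\mathbf e_{i+2}$ with $g_t=\rho(t-s_i)^j/j!$. The block starts are at least $4W$ apart, so for $l\ne i$,

$$
\frac{(u-u_l)^2-(u-u_i)^2}{16}\ge\frac{(u-u_l)^2}{32}\ge|c_{t,l+2}| .
$$

The $i$-th term therefore attains the norms of both $\bar{\mathbf c}_t$ and $\mathbf c_t$, and

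$$
\|\mathbf c_t\|_*=\|\bar{\mathbf c}_t\|_*+g_t . \tag{13}
$$

For $\|\mathbf z\|_*\le1$, define a distribution $\mathrm q_{\mathbf z}$ as follows. Draw a fair sign $\varsigma$ and set $x=\varsigma\mathbf z/\|\mathbf z\|_*$, with $x=\mathbf 0$ if $\mathbf z=\mathbf 0$. Set $y=\varsigma$ with probability $(1+\|\mathbf z\|_*)/2$, and $y=-\varsigma$ otherwise. Its Bayes risk is $(1-\|\mathbf z\|_*)/2$.

For $s_i\le t\le s_i+W$, let

$$
\mathrm p_t=\tfrac12\,\mathrm q_{2\bar{\mathbf c}_t}+\tfrac12\,\mathrm q_{2\zeta_ig_t\mathbf e_{i+2}} .
$$

At all other times, let $\mathrm p_t=\mathrm q_{\mathbf c_t}$. Let $\mathcal X$ be the finite set of instances that can occur over all times and signs, and define $\Phi$ by (6). Then $\|\Phi\|_\infty\le1$, $m=2J+4\le4+T\bar\varepsilon^2$, and $\boldsymbol\tau_t=(\mathbf c_t,-\mathbf c_t)/2$.

The norm $\|\cdot\|_*$ is a maximum of linear functionals $\mathbf a$ with $\|\mathbf a\|_1\le5$. Choose one that attains $\|\mathbf c_t\|_*$, and set $\boldsymbol\mu=(\mathbf a,-\mathbf a)/2$. Since $|\mathbf a^{\mathrm T}x|\le1$ on $\mathcal X$, we have $\varphi(\boldsymbol\mu)=-1/2$ and $F(\boldsymbol\mu,\boldsymbol\tau_t)=(1-\|\mathbf c_t\|_*)/2$. By (13) and the Bayes risks of the distributions $\mathrm q_{\mathbf z}$, every rule has at least this error under $\mathrm p_t$. Thus, by (3), $\boldsymbol\mu$ attains $R_t^\infty$ and the excess is always nonnegative.

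For $s_i\le t\le s_i+W$, guess $\zeta_i$ by $\varsigma\hat y$, where $\varsigma$ is a fair sign and $\hat y\sim\mathrm h_t(\cdot\,|\,\varsigma\mathbf e_{i+2})$. Since $\|\mathbf e_{i+2}\|_*=1$, the second mixture component contributes an excess equal to $g_t$ times the probability that this guess is wrong.

Condition on the earlier signs and samples. By convexity, the Kullback–Leibler divergence between the two laws of sample $t$ is at most

$$
g_t\log\frac{1+2g_t}{1-2g_t}\le8g_t^2 .
$$

Since $\sum g_t^2\le2\kappa^2\le1/16$ on this interval, the guess is wrong with probability at least $1/4$, as in Lemma 2. Each block therefore contributes $\gtrsim\kappa\sqrt W$, and $\mathcal E_T\gtrsim T\bar\varepsilon$. ∎
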